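# Sharp Policy Bounds for Robust Q-Learning under Corrupted Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an $\varepsilon$-fraction of the observed rewards is corrupted, and let $H=1/(1-\gamma)$. Robust Q-learning then estimates $Q^*$ to within $O(\sqrt\varepsilon H)$, which is optimal. The resulting guarantee on the loss of the greedy policy, however, is only $O(\sqrt\varepsilon H^2)$. We determine how far this can be improved. For the algorithm of Maity and Mitra, the worst-case loss has order exactly $\sqrt\varepsilon H^{3/2}$ when $\varepsilon\le 1/H$, and retuning the step-sizes does not help. For batched Q-learning, we optimize over the reward estimator as well. Under a per-batch attack budget, the best possible order is $\sqrt\varepsilon H^{5/4}$. Attaining it requires an estimator that is suboptimal for $Q^*$, since every estimator with bias $O(\sqrt\varepsilon)$ loses $\Omega(\sqrt\varepsilon H^{3/2})$. Finally, freezing the reward estimates yields the minimax order $\sqrt\varepsilon H$.

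## 1 Introduction

Q-learning maintains a table of state-action values, and the agent ultimately plays the actions that are greedy for that table. Maity and Mitra [1] made the table robust to corrupted rewards by replacing each observed reward with a trimmed mean of the reward history. Their $\ell_\infty$-error converges to a floor of order $\sqrt\varepsilon H$. They later proved a matching lower bound under Huber contamination [2], and attained it under asynchronous sampling with a batched algorithm [3].

These results settle the corruption error of the table, but they leave the quality of the policy open. The standard conversion [5] costs another factor of $H$ and gives a policy loss of $O(\sqrt\varepsilon H^2)$. This raises two questions.

> *Q1. How much does the greedy policy of robust Q-learning actually lose?*
>
> *Q2. Is the best reward estimator for learning $Q^*$ also the best one for learning a policy?*

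**Contributions.** In this summary, rewards have unit scale, $\varepsilon\le 1/H$, and terms that vanish with the sample size are omitted.

• **The Exact Loss of $\varepsilon$-Robust Q-Learning.** Theorem 1 improves the policy guarantee for the algorithm in [1] to $O(\sqrt\varepsilon H^{3/2})$ and gives a matching attack. In particular, at $\varepsilon=1-\gamma$ the learned policy can be as bad as the worst policy, up to a constant factor.

• **A Lower Bound for Every Batch Estimator.** Theorem 2 shows that batched Q-learning loses $\Omega(\sqrt\varepsilon H^{5/4})$ with any reward estimator that satisfies two normalization conditions. An estimator with bias at most $\beta\ge\sqrt\varepsilon$ also loses $\Omega(\varepsilon H^{3/2}/\beta)$.

• **A Matching Estimator.** Theorem 3 attains this entire trade-off with clipped means. The best policy comes from clipping $H^{1/4}$ times more tightly than is best for $Q^*$. The answer to Q2 is therefore no.

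• **The Minimax Loss.** Theorem 4 shows that a learner who stops updating the reward estimates loses only $O(\sqrt\varepsilon H)$, and that no learner does better. The larger exponents above are thus the cost of re-estimating rewards while iterating.

**Related Work.** The closest works are [1–3], whose guarantees concern $\|Q-Q^*\|_\infty$. Policy loss under corruption has been studied for offline algorithms [12], and timed reward attacks have been studied for non-robust Q-learning [13].

For undamped approximate dynamic programming with freely chosen errors, a factor $H^2$ is known to be tight [6, 7]. Our hard MDP, a chain with a costly self-loop, descends from those examples. Here, however, the updates are damped, and the adversary cannot choose the errors. It must produce them through a robust estimator and within a budget.

The square-root effect of damping comes from the theory of Krasnosel'skii–Mann iterations. We borrow the representation by Bernoulli sums from Cominetti, Soto and Vaisman [8]. Our Lemma 2 is a discounted form of the residual bound of Bravo, Cominetti and Pavez-Signé [9], with noise handled as in [10]. We give it a short direct proof. Truncated means are standard for heavy-tailed data [14]. The new ingredients are the timed attack on the trimmed mean and the argument that covers all batch estimators at once.

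## 2 Background and Problem Formulation

**MDP Model.** Consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $H=1/(1-\gamma)\ge2$, Bellman optimality operator $\mathcal T^*$, and optimal values $Q^*$ and $V^*$. As in [1, Section 6], every reward distribution has mean in $[-\bar r,\bar r]$ and variance at most $\bar r^2$. All norms are $\ell_\infty$-norms, and $c,C,H_0$ denote positive universal constants, which we do not optimize. For $T$ iterations and failure probability $\delta\in(0,1)$, put $\ell=\log(8|\mathcal S||\mathcal A|T/\delta)$.

**Attack Models.** In iteration $t=0,\dots,T-1$, a next state $s_t(s,a)$ and a reward are drawn independently for every pair $(s,a)$. An adversary who has seen all data so far may corrupt the iteration by changing any of its rewards. The learner observes $s_t(s,a)$ and the resulting reward $y_t(s,a)$. We fix $0<\varepsilon\le1/32$ and consider two budgets.

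- A *prefix attack* corrupts at most $\varepsilon t$ of the first $t$ iterations, for every $t$. This is the model of [1].
- When the iterations are grouped into consecutive batches of size $B$, a *balanced attack* corrupts at most $\varepsilon B$ iterations in each batch.

A balanced attack that leaves the first batch clean is also a prefix attack.

**Robust Q-learning.** The algorithms we study start from $Q_0=0$ and use deterministic step-sizes $\alpha_k\in[0,1]$. For $k=0,\dots,K-1$, they perform the update
$$
Q_{k+1}(s,a)=(1-\alpha_k)Q_k(s,a)+\alpha_k\Big(\tilde r_k(s,a)+\frac\gamma B\sum_{t=kB}^{kB+B-1}\max_{a'}Q_k(s_t(s,a),a')\Big).\tag{1}
$$
They differ in the reward estimate $\tilde r_k$.

• **$\varepsilon$-Robust Q-learning [1].** Here $B=1$ and $K=T$. In iteration $t$, let $n=\lfloor (t+1)/2\rfloor$ and $\theta_n=\lceil 8\varepsilon n+12\ell\rceil$. For each pair, the $\theta_n$-th smallest and $\theta_n$-th largest of the first $n$ observations serve as cut-offs. The next $n$ observations are clipped to these cut-offs and averaged. The average is then clipped to $[-G_t,G_t]$, where $\bar r\le G_t\le C\bar r$.

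The split and the rounding are left unspecified in [1], and we have taken the chronological split. While $\theta_n>n/2$, any estimate in $[-G_t,G_t]$ may be used.

We will use the following consequence of [4, Theorem 1], derived in the proof of [1, Lemma 5]. If $T\ge200\ell$, then under any prefix attack, with probability at least $1-\delta/2$,
$$
\|\tilde r_t-R\|\le C\bar r\big(\sqrt\varepsilon+\sqrt{\ell/T}\big)\qquad\text{for all }\lfloor T/2\rfloor\le t<T.\tag{2}
$$

• **Batched Q-learning.** Here $\tilde r_k(s,a)$ is a measurable function $\Phi:\mathbb R^B\to\mathbb R$ of the rewards observed for $(s,a)$ in batch $k$. We call $\Phi$ *admissible* if

1. $\Phi(y)$ lies in the convex hull of $0,y_1,\dots,y_B$; and
2. $\Phi(x,\dots,x)=x$ whenever $|x|\le\bar r$.

No symmetry or continuity is assumed, and $\Phi$ may depend on all problem parameters, including $|\mathcal S|$. Trimmed means, medians of means and Huber's estimator are admissible, with or without a final threshold at a level of at least $\bar r$. The thresholded trimmed mean gives the synchronous, reward-only version of the algorithm in [3].

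The *bias* of $\Phi$ is measured on clean data:
$$
\beta(\Phi)=\bar r^{-1}\sup_\nu\big|\mathbb E_{y\sim\nu^{B}}\Phi(y)-\operatorname{mean}(\nu)\big|,
$$
where $\nu$ ranges over the allowed reward distributions.

**Policy Loss.** For a table $Q$ with greedy policy $\pi$, where ties are broken arbitrarily, let $\mathcal L(Q)=\|V^*-V^\pi\|$. We always have $\mathcal L(Q)\le2\bar rH$.

> **Problem 1.** Determine the worst-case order of $\mathcal L(Q_K)$, in terms of $\varepsilon$ and $H$, for $\varepsilon$-Robust Q-learning and for the best batched algorithm.

## 3 Motivation

A fixed error of size $\Delta$ in the rewards costs at most $2H\Delta$ in policy value. We now show that errors of the same size can cost $\Omega(H^{3/2}\Delta)$ if each of them drops once, at a well-chosen time.

Let $H\ge4096$, $q=\lfloor\sqrt H/4\rfloor$ and $J=8q^2\le H/2$. Given $g\in(0,\bar r]$ and a reward distribution $\nu$ with nonnegative mean, the *trap MDP* has actions $\mathsf{stay}$ and $\mathsf{go}$ and states
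$$
0\longrightarrow1\longrightarrow2\longrightarrow\cdots\longrightarrow J\longrightarrow\bot .
$$

- At state $0$, $\mathsf{stay}$ returns to $0$ with reward $-g$, and $\mathsf{go}$ moves to $1$ with reward $0$.
- At a state $j\in\{1,\dots,J\}$, both actions move one step to the right. The reward has distribution $\nu$ under $\mathsf{go}$ and equals $-\bar r$ under $\mathsf{stay}$.
- The state $\bot$ is absorbing with reward $0$.

Since $V^*(0)\ge0$, a policy that stays at $0$ loses at least $gH$.

The entry $Q_k(0,\mathsf{stay})$ follows $Q_k(0,\mathsf{go})$ with a lag, so staying looks attractive while $Q_k(0,\mathsf{go})$ is falling quickly. We will time the drops along the chain so that their effects reach state $0$ together.

For a sequence $f$, define $\Lambda f$ by
$$
(\Lambda f)(0)=0,\qquad(\Lambda f)(k+1)=(1-\alpha_k)(\Lambda f)(k)+\alpha_kf(k).
$$
The operator $\Lambda$ is linear and order-preserving, and $\|\Lambda f\|\le\|f\|$. Write $u_m(k)=\mathbf 1\{k\ge m\}$. For sequences $x=(x_1,\dots,x_J)$, define the linear functional
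$$
Z(x)=\sum_{j=1}^J\big(\gamma^{j+1}\Lambda^{j+2}x_j-\gamma^j\Lambda^{j+1}x_j\big)(K).
$$
Since $2J\le H$, we have $|Z(x)|\le H\max_j\|x_j\|$.

> **Lemma 1 (Amplification).**
>
> (a) Run (1) on the trap MDP. Suppose the constant rewards are estimated exactly, and $x_j(k):=\tilde r_k(j,\mathsf{go})\ge-\bar r$ for all $j,k$. Then
> $$Q_K(0,\mathsf{stay})-Q_K(0,\mathsf{go})\ge Z(x)-g.$$
>
> (b) Suppose $\sum_{k=k_0}^{K-1}\alpha_k\ge H$. Let $\mathcal U$ contain one of any four consecutive integers in $[k_0,K)$. Then there exist $m_1,\dots,m_J\in\mathcal U\cap[k_0,K)$ such that, for every sequence $b\ge0$ and every $\Delta\ge0$,
> $$Z\big(b-\Delta u_{m_1},\dots,b-\Delta u_{m_J}\big)\ge\frac{\Delta\sqrt H}{30}-\|b\|.$$

*Proof.* (a) View each table entry as a sequence in $k$. The entries at $\bot$ are zero. At each state $j\ge1$, the entry for $\mathsf{go}$ is at least the entry for $\mathsf{stay}$, because $x_j\ge-\bar r$. Unrolling (1) along the chain gives
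$$
Q(0,\mathsf{go})=\sum_{j=1}^J\gamma^j\Lambda^{j+1}x_j .
$$
Moreover,
$$
Q(0,\mathsf{stay})=\Lambda\big(-g+\gamma\max_aQ(0,a)\big)\ge-g+\gamma\Lambda Q(0,\mathsf{go}).
$$
Subtracting proves the claim.

(b) The contribution of $b$ telescopes to $(\gamma^{J+1}\Lambda^{J+2}b-\gamma\Lambda^2b)(K)\ge-\|b\|$.

Let $\chi_k\sim\mathrm{Bernoulli}(\alpha_k)$ be independent. Induction on $k$ gives
$$
(\Lambda^iu_m)(k)=\mathbb P\Big(\sum_{m\le k'<k}\chi_{k'}\ge i\Big)\qquad(i\ge1).
$$
Put $N_m=\sum_{m\le k<K}\chi_k$. Since $\gamma^j\ge1-J/H\ge1/2$ for $j\le J$,
$$
\begin{aligned}
Z(-u_{m_1},\dots,-u_{m_J})&=\sum_{j=1}^J\gamma^j\big[\mathbb P(N_{m_j}\ge j+1)-\gamma\,\mathbb P(N_{m_j}\ge j+2)\big]\\
&\ge\frac12\sum_{j=1}^J\mathbb P(N_{m_j}=j+1).
\end{aligned}\tag{3}
$$

Split $\{2,\dots,J+1\}$ into $q$ blocks of $8q$ consecutive integers. As $m$ runs from $k_0$ to $K-1$, the mean $\mathbb EN_m$ decreases from at least $H$ to at most $1$, in steps of size at most $1$. Hence each block $I$ has an $m\in\mathcal U\cap[k_0,K)$ for which $\mathbb EN_m$ is within $7/2$ of the midpoint of $I$. Set $m_j=m$ for all $j$ with $j+1\in I$.

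For this $m$, we have $\operatorname{Var}N_m\le\mathbb EN_m\le8q^2$. Since $q\ge16$, Chebyshev's inequality gives
$$
\mathbb P(N_m\notin I)\le\frac{8q^2}{(4q-3)^2}\le\frac23 .
$$
The right side of (3) is therefore at least $q/6\ge\sqrt H/30$. ∎

The remaining question is how large a drop $\Delta$ an adversary can force through a robust estimator.

## 4 Policy Bounds for Robust Q-Learning

We begin with the algorithm of [1].

> **Theorem 1 ($\varepsilon$-Robust Q-learning).**
>
> (a) Let $\alpha_t=H\log T/T$, as in [1], and let $T\ge\max\{2H\log T,200\ell\}$. For every MDP and every prefix attack, with probability at least $1-\delta$,
> $$\mathcal L(Q_T)\le C\bar r\Big(\sqrt\varepsilon\,H^{3/2}+\frac{H^3\ell}{\sqrt T}\Big).$$
>
> (b) Let $H\ge4096$. There is an MDP, depending only on $(\gamma,\varepsilon,\bar r)$, with at most $H$ states, two actions and deterministic transitions, for which the following holds. Fix $\delta$, and take any step-sizes, possibly depending on $T$, with $\sum_{t=\lceil\log^4T\rceil}^{T-1}\alpha_t\to\infty$. Then there are prefix attacks under which, with probability tending to $1$ as $T\to\infty$,
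> $$\mathcal L(Q_T)\ge\bar r\min\Big\{H,\ \frac{\sqrt\varepsilon\,H^{3/2}}{50}\Big\}.$$

Part (b) covers the step-size of [1], as well as constant, polynomial and rescaled linear step-sizes. Its attack exploits the cut-offs of the trimmed mean. The next result makes no use of the form of the estimator.

> **Theorem 2 (Lower bound for every batch estimator).** Let $H\ge H_0$ and $B\ge C\varepsilon^{-1}\log(H/\varepsilon)$. Fix a number of states $|\mathcal S|\ge CH^{3/2}\varepsilon^{-1}\log(2/\delta)$. Let $\Phi$ be admissible, and let $\sum_{k=1}^{K-1}\alpha_k\ge H$. Then there exist an MDP with $|\mathcal S|$ states, two actions and deterministic transitions, and an attack that obeys both budgets, such that with probability at least $1-\delta$,
> $$\mathcal L(Q_K)\ge c\,\bar r\min\Big\{H,\ \ \sqrt\varepsilon\,H^{5/4}+\frac{\varepsilon H^{3/2}}{\beta(\Phi)+\sqrt\varepsilon}\Big\}.$$

To match this bound, let $\operatorname{clip}_M$ denote projection onto $[-M,M]$. For $\tau\in(0,1]$, define the admissible estimator
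$$
\Phi_\tau(y)=\operatorname{clip}_{\bar r}\Big(\frac1B\sum_{i=1}^B\operatorname{clip}_{\bar r/\tau}(y_i)\Big).
$$

> **Theorem 3 (Matching upper bound).** Let $K=\lceil2H\log T\rceil$ and $\alpha_k=H\log T/K$, as in [3], and suppose $B=\lfloor T/K\rfloor\ge\ell/\varepsilon$. Then $\beta(\Phi_\tau)\le\tau/2+\sqrt\varepsilon$. For every MDP and every balanced attack, batched Q-learning with $\Phi_\tau$ satisfies, with probability at least $1-\delta$,
> $$\mathcal L(Q_K)\le C\bar r\Big(\tau H+\frac{\varepsilon H^{3/2}}\tau+\frac{H^3\ell}{\sqrt T}\Big).$$

**Discussion.** Take $\tau=\min\{1,\sqrt\varepsilon H^{1/4}\}$ and recall that $\mathcal L\le 2\bar rH$. Theorems 2 and 3 then show that the optimal loss floor of batched Q-learning under balanced attacks is
$$
\Theta\big(\bar r\min\{H,\sqrt\varepsilon H^{5/4}\}\big).
$$
The two theorems also match at every bias level between $\sqrt\varepsilon$ and $\sqrt\varepsilon H^{1/4}$.

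The exponent $5/4$ balances two kinds of error. Clipping creates a fixed error of order $\tau$, which is multiplied by $H$. It also limits the error that the adversary can vary over time to order $\varepsilon/\tau$, and this part is multiplied by $H^{3/2}$. For estimating $Q^*$, both parts are multiplied by $H$, which leads to the usual choice $\tau=\sqrt\varepsilon$.

No other admissible estimator avoids this conflict. On a clean MDP with one state and one action, $\mathbb EQ_K=H(1-\rho)\,\mathbb E\Phi$, where $\rho=\prod_k(1-\alpha_k/H)$. The worst-case expected $\ell_\infty$-error is therefore at least $\bar rH((1-\rho)\beta(\Phi)-\rho)$. Once $\rho\le\sqrt\varepsilon$, the optimal error $O(\bar r\sqrt\varepsilon H)$ forces $\beta(\Phi)=O(\sqrt\varepsilon)$. Theorem 2 then forces a policy loss of $\Omega(\bar r\min\{H,\sqrt\varepsilon H^{3/2}\})$.

## 5 Proof of Theorem 1

• **Bounding the Loss from Above.** We first prove a deterministic bound that holds for any reward function.

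**Lemma 2 (Error Propagation).** *Let $0<\alpha\le1/2$. Suppose that for $k_0\le k<K$,*
$$
Q_{k+1}=(1-\alpha)Q_k+\alpha(\mathcal T^*Q_k+e_k+\xi_k),\qquad W_{k+1}=(1-\alpha)W_k+\alpha\xi_k .
$$
*Suppose also that $\|e_k\|\le\bar e$ for $k_0\le k<K$, and $\|W_k\|\le w$ for $k_0\le k\le K$. Then*
$$
\mathcal L(Q_K)\le6H^{3/2}(\bar e+2w)+4H(1-\alpha/H)^{K-k_0}\|Q_{k_0}-Q^*\|.
$$

*Proof.* Shift time so that $k_0=0$. The sequence $Q_k-W_k$ obeys the recursion
$$
X_{k+1}=(1-\alpha)X_k+\alpha Y_k,\qquad Y_k=\mathcal T^*X_k+e_k',\tag{4}
$$
with $e'_k=e_k+\mathcal T^*Q_k-\mathcal T^*(Q_k-W_k)$. These errors have norm at most $E:=\bar e+w$. Set $e_K'=0$. From now on, let $X_k$ be the solution of (4) with the same errors and with $X_0=Q^*$. By contraction,
$$
\|Q_K-X_K\|\le 2w+(1-\alpha/H)^K\|Q_0-Q^*\|.\tag{5}
$$

Put $D=2HE$, $\kappa=\sqrt{2/H}$ and $\lambda=1-\alpha\kappa$. Note that $\gamma D+2E=D$ and $0\le 1-\kappa\le\gamma$. We claim that for $0\le m\le n\le K$,
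$$
\|X_n-X_m\|\le D(1-\lambda^{n-m}),\qquad\|Y_n-X_m\|\le D\big(1-(1-\kappa)\lambda^{n-m}\big).\tag{6}
$$
The first inequality is trivial when $m=n$. Averaging the two inequalities at $n$ with weights $1-\alpha$ and $\alpha$ gives the first inequality at $n+1$. It thus suffices to derive the second inequality from the first, for a fixed $n$.

We use induction on $m$. For $m=0$,
$$
\|Y_n-Q^*\|\le\gamma D(1-\lambda^n)+E\le D(1-\gamma\lambda^n)\le D\big(1-(1-\kappa)\lambda^n\big).
$$
For $m<n$, we have $\|Y_n-Y_m\|\le\gamma\|X_n-X_m\|+2E\le D(1-\gamma\lambda^{n-m})$. Together with the induction hypothesis, this gives
$$
\|Y_n-X_{m+1}\|\le D\Big(1-\big[(1-\alpha)(1-\kappa)+\alpha\gamma\big]\lambda^{n-m}\Big).
$$
The induction closes because
$$
\big[(1-\alpha)(1-\kappa)+\alpha\gamma\big]\lambda-(1-\kappa)=\alpha\Big[(1-\alpha)\kappa^2-\frac1H+\frac{\alpha\kappa}H\Big]\ge0 .
$$

Taking $m=n=K$ in (6) gives $\|\mathcal T^*X_K-X_K\|\le D\kappa\le3\sqrt HE$. By (5) and $4\le3\sqrt H$,
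$$
\varrho:=\|\mathcal T^*Q_K-Q_K\|\le3\sqrt H(\bar e+2w)+2(1-\alpha/H)^K\|Q_0-Q^*\|.
$$
Finally, we use the standard residual bound [11]. The Bellman operator of the greedy policy $\pi$ agrees with $\mathcal T^*$ at $Q_K$. Hence $Q^*$ and $Q^\pi$ are both within $H\varrho$ of $Q_K$, and $\mathcal L(Q_K)\le2H\varrho$. ∎

We apply Lemma 2 to (1), taking $W_0=0$ and letting $\xi_k$ be the sampled next-state term minus its conditional mean. Suppose $\|\tilde r_k\|\le G$ for all $k$. Then $\|Q_k\|\le GH$, and each coordinate of $\xi_k$ is an average of $B$ martingale differences bounded by $2GH$. Since $\sum_{i\ge0}\alpha^2(1-\alpha)^{2i}\le\alpha$, the Azuma–Hoeffding inequality and a union bound give
$$
\max_{k\le K}\|W_k\|\le2GH\sqrt{2\alpha\ell/B}\quad\text{with probability at least }1-\delta/4.\tag{7}
$$

*Proof of Theorem 1(a).* Use Lemma 2 with $k_0=\lfloor T/2\rfloor$ and $e_t=\tilde r_t-R$. Inequality (2) bounds $\bar e$, and (7) gives $w=O(\bar rH^{3/2}\ell/\sqrt T)$. Also, $(1-\alpha/H)^{T-k_0}\le T^{-1/2}$ and $\|Q_{k_0}-Q^*\|=O(\bar rH)$. Substituting these bounds proves the claim. ∎

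• **Steering the Trimmed Mean.** For the rest of this section, $\gamma,\varepsilon,\delta,\bar r$ are fixed and $T\to\infty$. Let $t_0=\lceil\log^4T\rceil$ and $\eta=1/\lceil2/\varepsilon\rceil$. Define $p$ by
$$
(1-\eta)p+\eta/2=8\varepsilon ,
$$
so that $7\varepsilon\le p\le9\varepsilon$. Put $M=\bar r/\sqrt p$.

In the trap MDP, let $\nu$ take the *low* value $(p-1)M$ with probability $p$, and the *high* value $pM$ otherwise. Its mean is $0$ and its variance is at most $\bar r^2$. Define
$$
\Delta=\big((1-\eta)p+\eta\big)M\ge pM,\qquad\mathcal U=\{2n-1:\theta_n=\theta_{n-1}\}.
$$
Since $8\varepsilon\le1/4$, the increments of $\theta_n$ lie in $\{0,1\}$, and no two consecutive increments both equal $1$. Thus $\mathcal U$ meets the requirement of Lemma 1(b).

**Lemma 3 (Timed Switch).** *Let $m_1,\dots,m_J\in\mathcal U\cap[t_0,T)$. For large $T$, there is a prefix attack that alters only the pairs $(j,\mathsf{go})$ with $1\le j\le J$, and under which, with probability $1-o(1)$,*
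$$
\tilde r_t(j,\mathsf{go})=pM-\Delta u_{m_j}(t)+o(1)\qquad\text{uniformly in $j$ and }t_0\le t<T.
$$

*Proof.* Number the samples of each pair by $i=1,\dots,T$. Call $i$ *regular* if it is a multiple of $1/\eta$. For a given $j$, write $m_j=2n_*-1$ and $v=\lceil n_*^{2/3}\rceil$. The *window* of $j$ is $(n_*-v,n_*+v]$.

Let $\Gamma_n$ be the number of low values among the first $n$ observations of $(j,\mathsf{go})$, minus $\theta_n$. The lower cut-off is the low value exactly when $\Gamma_n\ge0$. The adversary treats this pair as follows.

1. At a regular $i$ outside the window, it writes high if $i\le n_*/2$, and low otherwise.
2. For $n_*-v<i<n_*$, it writes low if this keeps $\Gamma_i<0$, and high otherwise.
3. For $n_*\le i\le n_*+v$, it writes low.

*The budget.* At most $\varepsilon n/2$ of the first $n$ indices are regular. A window meets $[1,n]$ only if $n\ge n_*/2$, in which case its length is at most $8n\,n_*^{-1/3}$. There are $J$ windows, and each has $n_*\ge t_0/2\to\infty$. For large $T$, they cover at most $\varepsilon n/2$ of the first $n$ indices, for every $n$. So this is a prefix attack.

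*A good event.* By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. For every $j$ and every interval $I\subseteq[1,T]$, the number of low clean draws at non-regular indices of $I$ is
$$
(1-\eta)p|I|+O\big(\sqrt{|I|\log T}\big).
$$
We work on this event. Note that $\sqrt{n\log T}+\ell=o(n^{2/3})$ uniformly over $n\ge t_0/4$.

*Before the window.* For $t_0/4\le n\le n_*-v$, rule 1 and the definition of $p$ give
$$
\Gamma_n=-\frac{\eta n}2+\eta\Big(n-\frac{n_*}2\Big)_++o(n^{2/3})=-\frac\eta2\min\{n,n_*-n\}+o(n^{2/3}).
$$
The minimum is at least $n^{2/3}$, so $\Gamma_n<0$. In particular, $\Gamma_{n_*-v}=-(\eta/2+o(1))v$.

*Inside the window.* Under rule 2,
$$
\Gamma_i=\min\{-1,\ \Gamma_{i-1}+1-(\theta_i-\theta_{i-1})\}.
$$
The increments $1-(\theta_i-\theta_{i-1})$ are nonnegative, and over this stretch they sum to at least $3(v-1)/4-1$. Hence $\Gamma_{n_*-1}=-1$. Since $\theta_{n_*}=\theta_{n_*-1}$, rule 3 gives $\Gamma_{n_*}=0$. After that, $\Gamma$ is nondecreasing within the window and reaches $\Gamma_{n_*+v}\ge3v/4-1$.

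*After the window.* For $h\ge1$,
$$
\Gamma_{n_*+v+h}\ge\frac{3v}4+\frac{\eta h}2-O\big(\sqrt{h\log T}\big)\ge\frac{3v}4-O\Big(\frac{\log T}\eta\Big)>0 .
$$

*The estimates.* Let $t\ge t_0$ and $n=\lfloor(t+1)/2\rfloor$. At most $(8\varepsilon+\eta/2+o(1))n$ of the first $n$ observations are low, so the upper cut-off is the high value.

If $t<m_j$, then $n<n_*$ and $\Gamma_n<0$. Both cut-offs are then high, and the trimmed mean equals $pM$.

If $t\ge m_j$, then $\Gamma_n\ge0$ and clipping has no effect. The fraction of low values among observations $n+1,\dots,2n$ is $(1-\eta)p+\eta+o(1)$, so the trimmed mean equals $pM-\Delta+o(1)$.

Both $pM$ and $pM-\Delta$ have magnitude at most $\bar r\sqrt p<\bar r$. The threshold $G_t$ is therefore inactive. ∎

*Proof of Theorem 1(b).* Use the trap MDP with the above $\nu$ and with $g=\min\{\bar r,pM\sqrt H/120\}$. Choose $m_1,\dots,m_J$ by Lemma 1(b) with $k_0=t_0$, and apply the attack of Lemma 3.

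Let $Q^\circ$ be the run of (1) in which the constant rewards are exact and $x_j=pM-\Delta u_{m_j}$ at all times. Since $\Delta\ge pM$ and $\sqrt H\ge60$, Lemma 1 gives
$$
Q_T^\circ(0,\mathsf{stay})-Q_T^\circ(0,\mathsf{go})\ge pM\Big(\frac{\sqrt H}{30}-1\Big)-g\ge\frac{pM\sqrt H}{120}.
$$
The reward estimates in the two runs differ by $O(\bar r)$ before $t_0$. With probability $1-o(1)$, they differ by $o(1)$ from $t_0$ on. Contraction then gives
$$
\|Q_T-Q_T^\circ\|\le O(\bar rH)\exp\Big(-\frac1H\sum_{t=t_0}^{T-1}\alpha_t\Big)+H\cdot o(1)\longrightarrow0 .
$$
For large $T$, the greedy policy therefore stays at $0$ and loses at least $gH$. The stated bound follows from $pM\ge\bar r\sqrt{7\varepsilon}$. ∎

**Remark 1.** With $M=\bar r$, all rewards lie in $[-\bar r,\bar r]$. The same proof then gives a loss of at least $c\bar r\min\{H,\varepsilon H^{3/2}\}$.

## 6 Proofs of Theorems 2 and 3

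• **Steering an Arbitrary Estimator.** An estimator that ignores rare large rewards is biased. An estimator that responds to them also responds when the adversary inserts or removes them. The next lemma makes this dichotomy quantitative.

By scaling, assume $\bar r=1$. Take $H_0=1800^2$, and put
$$
\tau_*=\min\Big\{\frac12,\sqrt{\frac{\varepsilon\sqrt H}{1800}}\Big\}\ge\sqrt\varepsilon,\qquad\omega=\frac{\varepsilon}{1200\sqrt H}.
$$
The assumption on $B$ ensures that $e^{-\varepsilon B/3}\le\omega$.

Fix $\tau\in[\sqrt\varepsilon,\tau_*]$. For $0\le p\le\tau^2$, let $\nu_p$ take the value $1/\tau$ with probability $p$, and the value $0$ otherwise. Its mean is $p/\tau\le\tau$, and its variance is at most $1$. Define $\varphi(p)=\mathbb E_{y\sim\nu_p^B}\Phi(y)$. By admissibility, $\Phi$ takes values in $[0,1/\tau]$ on such data, and $\varphi(0)=0$.

**Lemma 4 (Bias or Sensitivity).** *Under the assumptions of Theorem 2, the following hold.*

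*(i) Suppose $|\varphi(p)-p/\tau|>\tau/2$ for some $p\le\tau^2$. Then there is a one-state MDP on which, without any attack, $\mathcal L(Q_K)\ge\tau H/4$ with probability at least $\omega$.*

*(ii) Otherwise, let $z=\varepsilon\sqrt H/(1200\tau)$. Then there are a trap MDP and a balanced attack under which $\mathcal L(Q_K)\ge H\min\{1,z\}$ with probability at least $\omega$. The attack leaves the first batch clean, and it writes predetermined values at predetermined times.*

*Proof.* (i) Let $\sigma$ be the sign of $\varphi(p)-p/\tau$. Take one state with two actions. The first has reward distribution $\nu_p$. The second has the constant reward $r_0=p/\tau+\sigma\tau/4$, which lies in $[-1,1]$ and is therefore estimated exactly.

The next-state terms of the two actions coincide. So the first entry of $Q_K$ minus the second is a positive multiple of a fixed weighted average $U$ of the variables $\tilde r_k-r_0$, where $\tilde r_k$ is the estimate for the first action. We have $|U|\le2/\tau$ and $\mathbb E[\sigma U]>\tau/4$. Hence
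$$
\mathbb P(\sigma U>0)\ge\tau^2/8\ge\omega .
$$
On this event, the greedy action is the one whose true mean is smaller by $\tau/4$. The loss is then $\tau H/4$.

(ii) In this case, $\varphi(\tau^2)\ge\tau/2$ and $0\le\varphi\le3\tau/2$ on $[0,\tau^2]$. Divide $[0,\tau^2]$ into $\lceil4\tau^2/\varepsilon\rceil\le5\tau^2/\varepsilon$ equal intervals, each of length $h\le\varepsilon/4$. By telescoping, one of these intervals $[p,p+h]$ satisfies
$$
\Delta:=\varphi(p+h)-\varphi(p)\ge\frac\varepsilon{10\tau}.
$$
Put $p'=p/(1-h)$, and note that $p'\le p+h\le\tau^2$. Use the trap MDP with $\nu=\nu_{p'}$ and $g=\min\{1,z\}$. Choose $m_1,\dots,m_J\ge1$ by Lemma 1(b), with $k_0=1$ and $\mathcal U=\mathbb Z$.

Each set $F\subseteq\{1,\dots,B\}$ defines an attack. In every batch $k\ge1$, the adversary overwrites the rewards of $(j,\mathsf{go})$ at the positions in $F$. It writes $1/\tau$ if $k<m_j$, and $0$ otherwise.

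We find a good $F$ by averaging. Let $F$ contain each position independently with probability $h$. Averaged over $F$, a batch $k\ge1$ of $(j,\mathsf{go})$ has distribution $\nu_{p+h}^B$ if $k<m_j$, and $\nu_p^B$ otherwise. Thus the estimates $x_j(k)=\tilde r_k(j,\mathsf{go})$ satisfy
$$
\mathbb Ex_j=b-\Delta u_{m_j},\qquad\text{where }b(0)=\varphi(p')\text{ and }b(k)=\varphi(p+h)\text{ for }k\ge1 .
$$
Because $Z$ is linear, dependence between batches does not affect its mean. The condition $\tau\le\tau_*$ gives $3\tau/2\le z$, so Lemma 1(b) yields
$$
\mathbb EZ(x)\ge\frac{\varepsilon\sqrt H}{300\tau}-\frac{3\tau}2\ge3z .
$$

We always have $|Z(x)|\le H/\tau=z/\omega$. Since $\mathbb E|F|\le\varepsilon B/4$, a Chernoff bound gives
$$
\mathbb P(|F|>\varepsilon B)\le(e/4)^{\varepsilon B}\le e^{-\varepsilon B/3}\le\omega .
$$
It follows that $\mathbb E[Z(x)\mathbf 1\{|F|\le\varepsilon B\}]\ge2z$. Hence some set $F$ with $|F|\le\varepsilon B$ satisfies $\mathbb E[Z(x)\mid F]\ge2z$.

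Fix this $F$, which defines a balanced attack. Under this attack,
$$
2z\le\mathbb EZ(x)\le z+\frac z\omega\,\mathbb P(Z(x)>z),
$$
so $Z(x)>z\ge g$ with probability at least $\omega$. By admissibility, $x_j\ge0$ and the constant rewards are estimated exactly. Lemma 1(a) now shows that on this event the greedy policy stays at $0$. ∎

*Proof of Theorem 2.* First apply Lemma 4 with $\tau=\tau_*$. Since $z\ge3\tau_*/2$, either case gives a loss of at least
$$
\tau_*H/4\ge c\min\{H,\sqrt\varepsilon H^{5/4}\}.\tag{8}
$$

Next let $\tau=2(\beta(\Phi)+\sqrt\varepsilon)$. If $\tau\le\tau_*$, the definition of $\beta(\Phi)$ rules out case (i). Case (ii) then gives a loss of at least
$$
c\min\Big\{H,\frac{\varepsilon H^{3/2}}{\beta(\Phi)+\sqrt\varepsilon}\Big\}.\tag{9}
$$
If $\tau>\tau_*$, the loss $\tau_*H/4$ already dominates (9) for a small enough $c$. Indeed, either $\tau_*=1/2$, or $\varepsilon\sqrt H/\tau\le1800\tau_*$.

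Choose the instance that gives the larger of (8) and (9). It has at most $H$ states, and it incurs the loss claimed in the theorem with probability at least $\omega$.

Now take $\lceil\omega^{-1}\log(1/\delta)\rceil$ disjoint copies of this instance, and pad with absorbing zero-reward states to reach $|\mathcal S|$ states. Attack all copies in the same iterations, which uses no additional budget. Since the attack is predetermined, the copies evolve independently. With probability at least $1-\delta$, at least one of them incurs the loss. ∎

• **Bounding the Loss of the Clipped Mean.** We will use the following fact. Changing the reward function by at most $d$ changes every policy's value by at most $Hd$, and hence changes the loss of any policy by at most $2Hd$.

*Proof of Theorem 3.* Let $M=\bar r/\tau$, and let $r$ be a clean reward for $(s,a)$. Since $(|r|-M)_+\le r^2/(4M)$ and $\mathbb Er^2\le2\bar r^2$,
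$$
|\mathbb E\operatorname{clip}_M(r)-R(s,a)|\le\bar r\tau/2 .
$$
Clipping does not increase variance, and $\operatorname{clip}_{\bar r}$ does not increase the distance to $R(s,a)$. Therefore $\beta(\Phi_\tau)\le\tau/2+B^{-1/2}\le\tau/2+\sqrt\varepsilon$.

Define the fixed reward function $R^\tau(s,a)=\operatorname{clip}_{\bar r}(\mathbb E\operatorname{clip}_M(r))$, so that $\|R^\tau-R\|\le\bar r\tau/2$. A balanced attack moves each batch average of clipped rewards by at most $2\varepsilon M$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$, every $k$ satisfies
$$
\|\tilde r_k-R^\tau\|\le2\varepsilon M+\frac{4M\ell}{3B}+\bar r\sqrt{\frac{2\ell}B}\le\frac{4\bar r\varepsilon}\tau+O\Big(\bar r\ell\sqrt{\frac HT}\Big).
$$

Apply Lemma 2 to the MDP with rewards $R^\tau$, taking $k_0=0$. Here $\alpha\le1/2$ and $(1-\alpha/H)^K\le1/T$, and (7) gives $w=O(\bar rH^{3/2}\ell/\sqrt T)$. The loss in that MDP is therefore
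$$
O\big(\bar r\varepsilon H^{3/2}/\tau+\bar rH^3\ell/\sqrt T\big).
$$
Passing from $R^\tau$ back to $R$ adds at most $\bar r\tau H$. ∎

**Remark 2.** Theorems 2 and 3 also hold if each reward sample is contaminated independently with probability $\varepsilon$, using time-dependent attack values as in [3]. For the lower bound, the adversary produces $\nu_p$ and $\nu_{p+h}$ directly, so there is no need to fix $F$. For the upper bound, $B\ge\ell/\varepsilon$ ensures that, with probability at least $1-\delta/4$, every pair has at most $4\varepsilon B$ corrupted samples in every batch.

## 7 Attaining the Minimax Loss

Both lower bounds rely on reward estimates that change while the table is being updated. Consider instead the *frozen* algorithm. It runs $\varepsilon$-Robust Q-learning, but reuses $\hat R=\tilde r_{\lfloor T/2\rfloor}$ in all later iterations.

> **Theorem 4.** Under the assumptions of Theorem 1(a), the frozen algorithm satisfies, with probability at least $1-\delta$,
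> $$\mathcal L(Q_T)\le C\bar r\Big(\sqrt\varepsilon\,H+\frac{H^3\ell}{\sqrt T}\Big).$$
> Conversely, take any $T$ and any learner that outputs a policy $\pi:\mathcal S\to\mathcal A$. There are an MDP and a prefix attack under which $\|V^*-V^\pi\|\ge\bar rH\sqrt{\varepsilon/8}$ with probability at least $7/16$.

*Proof.* Apply Lemma 2 to the MDP with rewards $\hat R$, taking $k_0=\lfloor T/2\rfloor$ and $\bar e=0$. By (7), the loss in that MDP is $O(\bar rH^3\ell/\sqrt T)$. Passing to $R$ adds at most $2H\|\hat R-R\|$, which is bounded by (2).

The converse adapts the usual two-point argument, used for $Q^*$ in [2], to the prefix budget. Take one state and two actions, and let $p=\varepsilon/8$. One action always pays $0$. The other pays $\bar r/\sqrt p$ with probability $p$, and $0$ otherwise. The adversary replaces each nonzero reward by $0$ whenever its budget permits.

Let $S_t$ count the nonzero clean rewards in the first $t$ iterations. Then $S_t/t$ is a nonnegative reverse martingale with mean $p$. The maximal inequality gives
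$$
\mathbb P(S_t>\varepsilon t\text{ for some }t)\le p/\varepsilon=1/8 .
$$
So with probability at least $7/8$, the learner sees only zeros. On that input, it selects one of the two actions with probability at least $1/2$. Let that action be the one that always pays $0$. Selecting it loses $\bar r\sqrt p\,H$. ∎

## 8 Conclusion

The policy guarantee $O(\sqrt\varepsilon H^2)$ implied by [1] can be improved to three different sharp orders, depending on what the learner is allowed to change.

| Learner | Attack budget | Loss floor for $\varepsilon\le 1/H$ |
|---|---|---|
| $\varepsilon$-Robust Q-learning | prefix | $\Theta(\bar r\sqrt\varepsilon H^{3/2})$ |
| Batched Q-learning, best admissible estimator | balanced | $\Theta(\bar r\sqrt\varepsilon H^{5/4})$ |
| Unrestricted | prefix | $\Theta(\bar r\sqrt\varepsilon H)$ |

Within batched Q-learning, no admissible estimator is order-optimal for both the table and the policy.

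Our results concern synchronous sampling, and we do not claim that the statistical term $H^3\ell/\sqrt T$ is optimal. The lower bound of Theorem 2 holds under both budgets, but its matching upper bound uses the balanced one. The exact loss of batched algorithms against general prefix attacks, which can corrupt whole batches, remains open.
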